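# Barrier Douglas–Rachford Splitting without Slater's Condition: A Square-Root Law and Facial Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point method of Nie, Ma, Wen and Zhang is built on Douglas–Rachford splitting with step size $\gamma$, applied to a conic program penalized by a barrier with parameter $\mu>0$. This iteration has a fixed point only under Slater's condition. We ask what it computes when the primal and dual problems are feasible but that condition fails. For every logarithmically homogeneous self-concordant barrier, we prove that the iterates $z^k$ diverge at the exact order $\sqrt k$, and that every limit point of $z^k/\sqrt k$ consists of maximal facial reduction certificates of the two problems. Suppose next that the dual problem is strictly feasible, which can be arranged by changing the objective. Then the residual has exact order $k^{-1/2}$, and every limit point of the primal iterates identifies the minimal face. If, in addition, the barrier gradient is semialgebraic, one run yields a complete facial reduction sequence in the limit. For such semidefinite programs with the log-det barrier, $\lim\|z^k\|^2/(2\gamma\mu k)$ is the order at which the largest determinant of a bounded, nearly feasible matrix vanishes. It equals the rank of the limiting certificate exactly when the singularity degree is one.

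**Keywords:** conic programming, Douglas–Rachford splitting, barrier functions, facial reduction, singularity degree

**Mathematics Subject Classification:** 47H09, 65K05, 90C22, 90C25

## 1 Introduction

Let $\mathcal A:\mathbb R^n\to\mathbb R^m$ be a surjective linear operator, and let $\mathcal K$ be a closed convex cone with dual cone $\mathcal K^*$. This paper concerns the pair

$$\min_x\ \{\langle c,x\rangle : \mathcal Ax=b,\ x\in\mathcal K\}\quad\text{(P)},\qquad\quad \max_{y,s}\ \{b^\top y:\mathcal A^*y+s=c,\ s\in\mathcal K^*\}\quad\text{(D)}.$$

Nie, Ma, Wen and Zhang [12] replace the conic constraint by a barrier term $\mu g(x)$ and apply Douglas–Rachford splitting (DRS). For fixed $\mu,\gamma>0$ this gives

$$x^k=\operatorname{prox}_{\gamma\mu g}(z^k),\qquad z^{k+1}=z^k-F(z^k),\tag{1}$$

where $F(z)=x-(\mathcal I-\mathcal A^\dagger\mathcal A)(2x-z-\gamma c)-\mathcal A^\dagger b$ with $x=\operatorname{prox}_{\gamma\mu g}(z)$. Their method follows the root of $F$ as $\mu\to0$. The root exists because both problems are assumed strictly feasible. Related barrier splittings appear in [9, 14]. The method of [9] works on a self-dual embedding, which has interior points by construction.

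Many feasible models have no interior point, and then (1) has no fixed point. *What does the iteration compute in that case?*

The existing theory of divergent splitting methods does not answer this question. Its main object is the linear drift $\lim z^k/k$ [1, 13], which certifies strong infeasibility [2, 10] and vanishes on our problems. Further pathologies of ordinary DRS, the case $\mu=0$, are studied in [10, 16]. Ordinary DRS converges whenever a complementary primal–dual solution exists, so its divergence is not a test for Slater's condition.

The standard remedy for missing interior points is facial reduction [5], which solves one auxiliary conic problem per step. The least number of steps is the singularity degree [19]. Permenter, Friberg and Andersen [15] obtain certificates from the self-dual model when it returns neither a solution nor an improving ray. The closest work on the geometric side is by Sremac, Woerdeman and Wolkowicz [17, 18]. They follow the analytic centers of perturbed spectrahedra to a relative interior point. They also show that the vanishing eigenvalues all decay at the fast rate exactly when the singularity degree is at most one, and that there are at least as many decay rates along their path as the singularity degree. Ding and Yang [8] design a log-det first-order method for the related task of selecting maximally complementary optimal solutions.

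### 1.1 Contributions

We show that the unmodified iteration (1) performs facial reduction. Throughout, both problems are feasible and $g$ is a logarithmically homogeneous self-concordant barrier with parameter $\nu$.

1. **A square-root law.** If Slater's condition fails and $\delta$ is the duality gap, then
$$2\gamma\mu\le\liminf_{k}\frac{\|z^k\|^2}{k}\le\limsup_k\frac{\|z^k\|^2}{k}\le 2\gamma(\nu\mu+\delta).$$
No condition number appears. Every limit point of $z^k/\sqrt k$ gives maximal certificates for (P) and (D) at once (Theorem 1).

2. **The last iterate and the minimal face.** If (D) is strictly feasible and (P) is not, then $\|F(z^k)\|$ has exact order $k^{-1/2}$. The points $x^k$ are bounded and accumulate only in the relative interior of the feasible set, whatever the singularity degree (Theorem 2).

3. **Complete facial reduction.** If, in addition, $\nabla g$ is semialgebraic, the successive growth orders of $z^k$ give a complete facial reduction sequence, and $\lim\|z^k\|^2/k$ has a geometric formula (Theorem 3). For semidefinite programs of this kind we determine the order of every eigenvalue of $x^k$. The single matrix $\lim z^k/\sqrt k$ then decides whether one reduction step suffices (Theorem 4).

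Theorems 1 and 2 need no algebraic assumption. The proof of Theorem 1 borrows an idea from the smoothing effect of monotone evolutions [6]. In Section 5 we compare the orbit with a Puiseux curve, a method due to Bewley and Kohlberg [3] for which we claim no novelty.

### 1.2 Organization

Section 2 collects the assumptions and basic identities. Sections 3, 4 and 5 establish the three contributions in order. Section 6 gives examples, and Section 7 concludes.

### 1.3 Notation

We write $\mathcal P=\mathcal A^\dagger\mathcal A$ and $\mathcal Q=\mathcal I-\mathcal P$ for the orthogonal projectors onto $\operatorname{Range}\mathcal A^*$ and $\ker\mathcal A$. The orders induced by $\mathcal K$ and $\mathcal K^*$ are $\preceq$ and $\preceq_*$. The feasible set of (P) is $\mathcal X$, and the *minimal face* is the smallest face of $\mathcal K$ containing it. The letter $C$ denotes constants independent of $k$, and $\asymp$ means equality up to positive constant factors. For matrices, $\|\cdot\|$ is the Frobenius norm.

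## 2 The barrier iteration and its residual mapping

### 2.1 Assumptions and certificates

**Assumption 1** *Problems* (P) *and* (D) *are feasible.*

**Assumption 2** *The cone $\mathcal K$ is pointed and has nonempty interior, and $g$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$.*

A positive multiple of such a barrier is also covered, since the factor can be absorbed in $\mu$. The cones of facial reduction certificates are

$$\mathcal C_P=\{\mathcal A^*y\in\mathcal K^*: b^\top y=0\},\qquad \mathcal C_D=\{h\in\mathcal K:\mathcal Ah=0,\ \langle c,h\rangle=0\}.$$

By separation, (P) is strictly feasible if and only if $\mathcal C_P=\{0\}$, and (D) is strictly feasible if and only if $\mathcal C_D=\{0\}$. A certificate is *maximal* if it lies in the relative interior of its cone. It then exposes the smallest face that one step can reach.

A *facial reduction sequence* is a chain $\mathcal K=\mathcal K_0\supsetneq\dots\supsetneq\mathcal K_N$ with $\mathcal K_i=\mathcal K_{i-1}\cap(\mathcal A^*y_i)^\perp$, where $\mathcal A^*y_i$ is nonnegative on $\mathcal K_{i-1}$ and $b^\top y_i=0$. It is *complete* if $\mathcal K_N$ is the minimal face.

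Replacing $(c,\mu)$ by $(\gamma c,\gamma\mu)$ reduces (1) to the case $\gamma=1$ without changing $z^k$ or $x^k$. We state the theorems for general $\gamma$ and **take $\gamma=1$ in all lemmas, remarks and proofs**.

### 2.2 Basic identities

To each $z$ we attach $x=\operatorname{prox}_{\mu g}(z)\in\operatorname{int}\mathcal K$ and $s=x-z=-\mu\nabla g(x)\in\operatorname{int}\mathcal K^*$. For two points $z,z'$, put $\Delta(z,z')=-\langle x-x',s-s'\rangle$, which is nonnegative by convexity.

**Lemma 1** *(i) We have $\langle x,s\rangle=\nu\mu$. Moreover, $\mu h\preceq\langle h,s\rangle x$ for $h\in\mathcal K$, and $\mu h\preceq_*\langle h,x\rangle s$ for $h\in\mathcal K^*$.*

*(ii) If $\rho:=\sqrt{2\Delta(z,z')/\mu}\le1$, then*
$$(1-\rho)x\preceq x'\preceq(1+\rho)x,\qquad(1-\rho)s\preceq_* s'\preceq_*(1+\rho)s.$$
*In that case $\|x'-x\|\le C\rho\|x\|$ and $g(x)-g(x')\le\nu\rho$.*

*Proof* Let $\|h\|_x^2=\langle\nabla^2g(x)h,h\rangle$. We use the following standard facts [11, Chapter 5]:

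- $\langle\nabla g(x),x\rangle=-\nu$, and $x+h\in\mathcal K$ whenever $\|h\|_x\le1$;
- $\|h\|_x\le-\langle\nabla g(x),h\rangle$ for $h\in\mathcal K$;
- $\langle\nabla g(x')-\nabla g(x),x'-x\rangle\ge\|x'-x\|_x^2/(1+\|x'-x\|_x)$.

The first two give the primal part of (i). When $\rho\le1$, the third gives first $\|x'-x\|_x\le1$ and then $\|x'-x\|_x\le\rho$. This proves the inequalities for $x'$. The conjugate barrier $g_*$ on $\mathcal K^*$ has the same properties and satisfies $x=-\mu\nabla g_*(s)$, which gives the dual statements. The norm bound holds because $\mathcal K$ is pointed. Finally, $g(x)-g(x')\le\langle s,x'-x\rangle/\mu\le\nu\rho$. ∎

Fix a feasible point $x^\circ$ of (P) and a feasible slack $s^\circ$ of (D). Put $z^\circ=x^\circ-s^\circ$, $C_0=\nu\mu+\langle x^\circ,s^\circ\rangle$ and $T=\mathcal I-F$. Decompose

$$x=x^\circ+u+p,\qquad s=s^\circ+v+q,\qquad u,q\in\ker\mathcal A,\quad v,p\in\operatorname{Range}\mathcal A^*.\tag{2}$$

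Thus $p$ and $q$ are the primal and dual infeasibilities. Let $G(z)=\langle x,s^\circ\rangle+\langle s,x^\circ\rangle$, a sum of two nonnegative terms.

**Lemma 2** *We have $F(z)=p-q$ and $Tz=z^\circ+u-v$. Furthermore,*

$$G(z)=C_0-\langle u,q\rangle-\langle v,p\rangle=C_0+\langle Tz-z^\circ,F(z)\rangle,\tag{3}$$

$$\Delta(z,z')=\langle Tz-Tz',F(z)-F(z')\rangle,\tag{4}$$

$$\|Tz-Tz'\|^2=\|z-z'\|^2-\|F(z)-F(z')\|^2-2\Delta(z,z').\tag{5}$$

*Proof* Since $2x-z=x+s$, $\mathcal Qc=\mathcal Qs^\circ$ and $\mathcal A^\dagger b=\mathcal Px^\circ$, we get $F(z)=p-q$ and hence the formula for $T$. Expanding $\langle x-x^\circ,s-s^\circ\rangle$ and $\langle x-x',s-s'\rangle$ with (2) gives (3) and (4). Identity (5) follows from (4) and $z=Tz+F(z)$. ∎

In particular, $T$ is nonexpansive, and a root of $F$ yields a strictly feasible pair. Along the iteration we write $F^k$, $G_k$, $u^k$ and so on for the quantities attached to $z^k$, and $\Delta_k=\Delta(z^k,z^{k+1})$. Lemma 2 gives

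$$u^k-u^{k-1}=q^k,\qquad v^k-v^{k-1}=p^k,\tag{6}$$

$$\|F^{k+1}\|^2+\|F^{k+1}-F^k\|^2+2\Delta_k=\|F^k\|^2.\tag{7}$$

By (3), we also have $\|z^{k+1}-z^\circ\|^2=\|z^k-z^\circ\|^2-\|F^k\|^2+2(C_0-G_k)$. Summing,

$$\|z^k-z^\circ\|^2+2\sum_{j<k}G_j\le\|z^0-z^\circ\|^2+2C_0k.\tag{8}$$

## 3 Global behavior of the iterates

Let $\mathcal C=\mathcal C_D-\mathcal C_P$, a sum of two orthogonal cones. For $h_D\in\mathcal C_D$ and $h_P\in\mathcal C_P$, Lemma 2 gives

$$\langle h_D-h_P,\ z^{j+1}-z^j\rangle=\langle h_D,s^j\rangle+\langle h_P,x^j\rangle\ge0.\tag{9}$$

We first show that the orbit has a Lipschitz limit on the scale $\sqrt k$.

**Lemma 3** *Under Assumptions 1 and 2, $F^k\to0$ and $\operatorname{dist}(z^k,\mathcal C)=o(\sqrt k)$. There is a constant $C$ such that, for all $0<t_1<t_2\le1$,*

$$\limsup_{k\to\infty}\frac{\|z^{\lfloor t_2k\rfloor}-z^{\lfloor t_1k\rfloor}\|}{\sqrt k}\le C\,\frac{t_2-t_1}{\sqrt{t_2}}.\tag{10}$$

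*Proof* By (8), $z^k=O(\sqrt k)$. By (7), $\|F^k\|$ is nonincreasing and $F^{k+1}-F^k\to0$. For fixed $l$ we therefore have $z^k-z^{k+l}=lF^k+o(1)$, while $\|z^k-z^{k+l}\|\le\|z^0-z^l\|=O(\sqrt l)$. Letting $k$ and then $l$ tend to infinity gives $F^k\to0$.

Now (3) gives $G_k=o(\sqrt k)$. By (2) and Lemma 2,

$$x^k=\mathcal Qz^k+O(1),\qquad s^k=-\mathcal Pz^k+O(1).\tag{11}$$

So any limit point $d$ of the bounded sequence $z^k/\sqrt k$ satisfies $\mathcal Qd\in\mathcal K$, $-\mathcal Pd\in\mathcal K^*$ and $\langle\mathcal Qd,s^\circ\rangle=\langle\mathcal Pd,x^\circ\rangle=0$. Thus $d\in\mathcal C$, which proves the distance estimate.

Choose a basis of $\operatorname{span}\mathcal C$ inside $\mathcal C$, and let $\bar h$ be its sum. By (9), for $i\le j$ the vector $z^j-z^i$ has a nonnegative inner product with every basis vector. Its projection onto $\operatorname{span}\mathcal C$ therefore has norm at most $C\langle\bar h,z^j-z^i\rangle$. Hence, uniformly for $i\le j\le k$,

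$$\|z^j-z^i\|\le C\langle\bar h,z^j-z^i\rangle+o(\sqrt k).$$

Take $i=\lfloor t_1k\rfloor$, $j=\lfloor t_2k\rfloor$, $l=j-i$ and $M=\lfloor j/l\rfloor\ge j/(2l)$. Nonexpansiveness gives $\|z^j-z^i\|\le\|z^{al}-z^{(a-1)l}\|$ for $a=1,\dots,M$. Averaging over $a$ and telescoping,

$$\|z^j-z^i\|\le\frac CM\langle\bar h,z^{Ml}-z^0\rangle+o(\sqrt k)\le\frac{C'l}{\sqrt j}+o(\sqrt k).$$

This proves (10). ∎

**Theorem 1 (Square-root law)** *Let Assumptions 1 and 2 hold, and let $\delta$ be the duality gap. For every $z^0$, the sequence $z^k/\sqrt k$ is bounded, and each limit point $d$ has the following properties.*

*(i) $\mathcal Qd\in\operatorname{ri}\mathcal C_D$ and $-\mathcal Pd\in\operatorname{ri}\mathcal C_P$.*

*(ii) $\|\mathcal Qd\|^2\ge2\gamma\mu$ if* (D) *is not strictly feasible, and $\|\mathcal Pd\|^2\ge2\gamma\mu$ if* (P) *is not strictly feasible.*

*(iii) $\|d\|^2\le2\gamma(\nu\mu+\delta)$.*

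*Proof* Boundedness and (iii) follow from (8), because $\delta$ is the infimum of $\langle x^\circ,s^\circ\rangle$ over feasible pairs. We prove (i) and (ii) for $\mathcal Qd$. The proof for $-\mathcal Pd$ is the same with the roles of $x$ and $s$ exchanged. If $\mathcal C_D=\{0\}$, Lemma 3 gives $\mathcal Qd=0$, so assume $\mathcal C_D\ne\{0\}$.

Take a subsequence along which $z^k/\sqrt k\to d$. By a diagonal argument and (10), we may refine it so that

$$U(t)=\lim_k\frac{\mathcal Qz^{\lfloor tk\rfloor}}{\sqrt k}=\lim_k\frac{x^{\lfloor tk\rfloor}}{\sqrt k}$$

exists for every $t\in(0,1]$. The function $U$ is locally Lipschitz, takes values in $\mathcal C_D$, and satisfies $U(1)=\mathcal Qd$.

For $h\in\mathcal C_D$, put $\sigma(t)=\liminf_k\sqrt k\,\langle h,s^{\lfloor tk\rfloor}\rangle$, again along the subsequence. By (9) and Fatou's lemma,

$$\langle h,U(t_2)-U(t_1)\rangle\ge\int_{t_1}^{t_2}\sigma(t)\,dt.$$

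When $\sigma(t)<\infty$, Lemma 1(i) gives $\sigma(t)U(t)-\mu h\in\mathcal K$. This vector lies in $\ker\mathcal A\cap c^\perp$, so it belongs to $\mathcal C_D$. Consequently, if $\eta$ is nonnegative on $\mathcal C_D$ and $\langle\eta,h\rangle>0$, then

$$\langle h,U(t_2)-U(t_1)\rangle\ge\mu\langle\eta,h\rangle\int_{t_1}^{t_2}\frac{dt}{\langle\eta,U(t)\rangle},\tag{12}$$

with the convention $1/0=\infty$.

Suppose $U(t_2)\notin\operatorname{ri}\mathcal C_D$ for some $t_2\in(0,1]$. Then we can choose $\eta$ and $h$ as above with $\langle\eta,U(t_2)\rangle=0$. Since $\langle\eta,U(t)\rangle\le C(t_2-t)$ on $[t_2/2,t_2]$, the integral in (12) diverges, a contradiction. This proves (i) and shows that $U$ never vanishes.

At a point $t$ where $U$ is differentiable, apply (12) on $[t,t+\tau]$ with $h=U(t)$ and $\eta\in\operatorname{int}\mathcal K^*$. Dividing by $\tau\downarrow0$ gives $\langle U(t),U'(t)\rangle\ge\mu$. Integration yields $\|U(1)\|^2\ge2\mu$, which is (ii). ∎

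**Remark 1** The averages $\bar x^k,\bar s^k$ of the first $k$ iterates satisfy explicit finite-time bounds. Put $M_k=C_0+\|z^0-z^\circ\|^2/(2k)$. Then (8), Lemma 1(i) and Jensen's inequality give $\bar x^k\succeq\mu x^\circ/M_k$ and $\bar s^k\succeq_*\mu s^\circ/M_k$. Their infeasibilities satisfy $\|\bar p^k\|^2+\|\bar q^k\|^2=\|z^k-z^0\|^2/k^2\le8M_k/k$.

## 4 Identification of the minimal face

We now study the last iterate under a one-sided assumption.

**Assumption 3** *Problem* (D) *is strictly feasible, and* (P) *is feasible but not strictly feasible.*

The minimal face does not depend on $c$. To find it, one may take any $c\in\operatorname{int}\mathcal K^*$, which makes (D) strictly feasible. Under Assumption 3 we choose $s^\circ\in\operatorname{int}\mathcal K^*$. For any $R$ larger than the norm of some feasible point, define

$$\mathcal X(\varepsilon)=\{x\in\mathcal K:\ \|x\|\le R,\ \|\mathcal Ax-b\|\le\varepsilon\}.$$

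For general nonexpansive maps without fixed points, the residual converges at no particular rate [10]. Here the barrier supplies one.

**Theorem 2 (Last iterate)** *Under Assumptions 2 and 3, the following hold for every $z^0$.*

*(i) $\|F(z^k)\|\asymp k^{-1/2}$, and $x^k$ is bounded.*

*(ii) There is a constant $C$, depending on $R$, such that for all $k\ge1$ every $x\in\mathcal X(k^{-1/2})$ satisfies $x\preceq Cx^k$, and some $x\in\mathcal X(k^{-1/2})$ satisfies $x^k\preceq Cx$.*

*(iii) Every limit point of $x^k$ lies in $\operatorname{ri}\mathcal X$. The smallest face of $\mathcal K$ containing it is the minimal face.*

*Proof* (i) Consider the Lagrangian

$$\ell_j=\langle s^\circ,x^j\rangle+\mu g(x^j)+\langle v^j,p^j\rangle=\mu g(x^j)+C_0-\langle s^j,x^\circ\rangle-\langle u^j,q^j\rangle,\tag{13}$$

where the second form follows from (3). Convexity gives $\mu g(x^j)-\mu g(x^{j-1})\ge-\langle s^{j-1},x^j-x^{j-1}\rangle$. By (2) and (6), $x^j-x^{j-1}=q^j+p^j-p^{j-1}$. Therefore

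$$\begin{aligned}\ell_j-\ell_{j-1}&\ge-\langle v^{j-1},p^j-p^{j-1}\rangle-\langle q^{j-1},q^j\rangle+\langle v^j,p^j\rangle-\langle v^{j-1},p^{j-1}\rangle\\&=\|p^j\|^2-\langle q^{j-1},q^j\rangle.\end{aligned}$$

Put $\theta_k=\sqrt k\,\|F^k\|$. Summing over $k<j\le2k$ and using the monotonicity of $\|F^j\|$, we get

$$\tfrac12\theta_{2k}^2\le\sum_{j=k+1}^{2k}\big(\|p^j\|^2+\|q^j\|^2\big)\le\ell_{2k}-\ell_k+2\sum_{j=k}^{2k}\|q^j\|^2.\tag{14}$$

We bound the right side for large $k$. By (3) and (8), $G_j\le C(1+\theta_k)$ for $k\le j\le2k$. Since $s^\circ$ is an interior point, it follows that

$$\|x^j\|+\|u^j\|+\langle s^j,x^\circ\rangle\le C(1+\theta_k),\qquad k\le j\le2k.\tag{15}$$

Let $\rho_j=\sqrt{2\Delta_j/\mu}$. By (7) and Lemma 3,

$$\sum_{j\ge k}\rho_j^2\le\|F^k\|^2/\mu\le1.\tag{16}$$

Lemma 1(ii) and the Cauchy–Schwarz inequality give $g(x^{2k})-g(x^k)\le\nu\theta_k/\sqrt\mu$. With (15) and the second form of (13), this yields $\ell_{2k}-\ell_k\le C(1+\theta_k)$.

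Next, $q^j=\mathcal Q(x^j-x^{j-1})$, so $\|q^j\|\le C\rho_{j-1}\|x^j\|$ for $j>k$. Together with $\|q^k\|\le\|F^k\|$, this gives

$$\sum_{j=k}^{2k}\|q^j\|^2\le C(1+\theta_k)^2\|F^k\|^2.$$

Since $F^k\to0$, inequality (14) implies $\theta_{2k}^2\le C+\frac12\theta_k^2$ for all large $k$. Thus $\theta_k$ is bounded along the powers of two, and hence for all $k$ by the monotonicity of $\|F^k\|$. By (15), $x^k$ and $\langle s^k,x^\circ\rangle$ are bounded.

For the lower bound, take a nonzero $h\in\mathcal C_P$ and $\xi\in\operatorname{int}\mathcal K$. Lemma 1(i) gives

$$\|h\|\,\|F^k\|\ge\langle h,p^k\rangle=\langle h,x^k\rangle\ge\frac{\mu\langle h,\xi\rangle}{\langle s^k,\xi\rangle},$$

and $\langle s^k,\xi\rangle=O(\sqrt k)$.

(ii) For $x\in\mathcal X(k^{-1/2})$,

$$\langle s^k,x\rangle=\langle s^k,x^\circ\rangle+\langle s^\circ+q^k,x-x^\circ\rangle+\langle v^k,\mathcal P(x-x^\circ)\rangle\le C,$$

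because $v^k=O(\sqrt k)$. Lemma 1(i) gives the first claim. For the second, take a feasible $\tilde x$ with $\|\tilde x\|<R$. By (i), the point $(1-\tau)\tilde x+\tau x^k$ lies in $\mathcal X(k^{-1/2})$ for a small fixed $\tau>0$, and it dominates $\tau x^k$.

(iii) A limit point $\bar x$ is feasible. Let $x\in\mathcal X$ and apply (ii) with $R>\|x\|$. Then $\bar x-\tau x\in\mathcal K$ for some $\tau\in(0,1)$, so $(\bar x-\tau x)/(1-\tau)\in\mathcal X$. Hence $\bar x\in\operatorname{ri}\mathcal X$, and every face containing $\bar x$ contains $\mathcal X$. ∎

## 5 Exact asymptotics

**Assumption 4** *The mapping $\nabla g$ is semialgebraic.*

This holds for the logarithmic barriers of linear, second-order cone and semidefinite programming. A continuous semialgebraic function of one variable has a convergent Puiseux expansion at infinity, which can be differentiated term by term [4].

### 5.1 A comparison path

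For $t\ge1$, let $\hat z(t)$ be the fixed point of the contraction $z\mapsto(1-\frac1{2t})Tz+\frac1{2t}z^\circ$, as in Browder [7]. We mark the attached quantities with hats. With $w(t)=T\hat z(t)-z^\circ=\hat u-\hat v$, the definition and (3) give

$$F(\hat z)=-\frac{w}{2t},\qquad\hat q=\frac{\hat u}{2t},\qquad\hat p=\frac{\hat v}{2t},\qquad G(\hat z)+\frac{\|w\|^2}{2t}=C_0.\tag{17}$$

We write $x^k\simeq\hat x(k)$ if $(1-\varepsilon_k)\hat x(k)\preceq x^k\preceq(1+\varepsilon_k)\hat x(k)$ for some $\varepsilon_k\to0$. The same notation for $s$ refers to $\preceq_*$.

**Lemma 4** *Under Assumptions 1, 2 and 4, the limit $d=\lim_{t\to\infty}w(t)/\sqrt t$ exists, and $z^k/\sqrt k\to d$ for every $z^0$. If Assumption 3 also holds, then $x^k\simeq\hat x(k)$ and $s^k\simeq\hat s(k)$.*

*Proof* The curve $w$ is semialgebraic, and $w=O(\sqrt t)$ by (17). So for some $\omega\in(0,\frac12)$,

$$w(t)=\sqrt t\,d+O(t^{1/2-\omega}),\qquad w'(t)=\frac{d}{2\sqrt t}+O(t^{-1/2-\omega}).\tag{18}$$

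It follows that

$$\hat z(k+1)-T\hat z(k)=w(k+1)-w(k)-\frac{w(k+1)}{2(k+1)}=O(k^{-1/2-\omega}).$$

Put $e_k=\|z^k-\hat z(k)\|$ and $\hat\Delta_k=\Delta(z^k,\hat z(k))$. Nonexpansiveness gives $e_k=O(k^{1/2-\omega})$, which proves the first claim. Then (5) gives $e_{k+1}^2\le e_k^2-2\hat\Delta_k+O(k^{-2\omega})$, so

$$\sum_{j=k}^{2k}\hat\Delta_j=O(k^{1-2\omega}).$$

Hence there is $j=j(k)\in[k,k+k^{1-\omega}]$ with $\hat\Delta_j=O(k^{-\omega})$. Under Assumption 3, Theorem 2(i) and (16) give

$$\sum_{i=k}^{j-1}\rho_i\le\sqrt{(j-k)/\mu}\,\|F^k\|=O(k^{-\omega/2}).$$

Finally, (4), (17) and (18) give $\Delta(\hat z(k),\hat z(j))=O((j-k)^2/k^2)\to0$. Apply Lemma 1(ii) along the chain $z^k,z^{k+1},\dots,z^j,\hat z(j),\hat z(k)$. The product of the resulting factors tends to one, which proves the second claim. ∎

### 5.2 Complete facial reduction

**Theorem 3** *Let Assumptions 2–4 hold, and let $d=\lim z^k/\sqrt k$. The following limits do not depend on $z^0$.*

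*(i) The sequence $x^k$ converges to a point $x^\infty\in\operatorname{ri}\mathcal X$.*

*(ii) There are rational numbers $\frac12=\alpha_1>\dots>\alpha_N>0$ and a complete facial reduction sequence $(\mathcal K_i,y_i)$ such that*
$$-k^{-\alpha_i}\,\Pi_{i-1}z^k\ \longrightarrow\ \Pi_{i-1}\mathcal A^*y_i\neq0,\qquad i=1,\dots,N.$$
*Here $\Pi_i$ is the orthogonal projector onto $\operatorname{span}\mathcal K_i$. The sequence $\Pi_Nz^k$ is bounded.*

*(iii) There is a number $\vartheta$, depending only on $\mathcal A$, $b$ and $g$, such that*
$$\min_{x\in\mathcal X(\varepsilon)}g(x)=\vartheta\log\frac1\varepsilon+O(1)\quad(\varepsilon\downarrow0),\qquad\qquad\|d\|^2=2\gamma\mu\,\vartheta.$$

*Proof* (i) By (17), $\hat x$ is bounded. It is semialgebraic, so it converges. Apply Lemma 4 and Theorem 2(iii).

(ii) Suppose a face $\mathcal K_{i-1}\supseteq\mathcal X$ has been constructed and $\Pi_{i-1}\hat s(t)$ is unbounded. Then

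$$\Pi_{i-1}\hat s(t)=t^{\alpha_i}(h_i+o(1))$$

with $\alpha_i>0$ rational and $h_i\ne0$. The vector $h_i$ lies in $\operatorname{span}\mathcal K_{i-1}$ and is nonnegative on $\mathcal K_{i-1}$. Since $\hat s=\hat v+O(1)$ and $\Pi_{i-1}\operatorname{Range}\mathcal A^*$ is closed, we have $h_i=\Pi_{i-1}\mathcal A^*y_i$ for some $y_i$. Since $0\le\langle\hat s,x^\circ\rangle\le C_0$, we also have $b^\top y_i=\langle h_i,x^\circ\rangle=0$.

Thus $\mathcal K_i=\mathcal K_{i-1}\cap h_i^\perp$ is a face of smaller dimension that contains $\mathcal X$. The exponents decrease strictly because $\Pi_ih_i=0$. Theorem 1 gives $\alpha_1=\frac12$ and $h_1=-d$.

The construction stops at an index $N$ for which $\Pi_N\hat s$ is bounded. By Lemma 1(i), every $\xi\in\mathcal K_N$ then satisfies $\xi\preceq Cx^\infty$ for some $C$. So $\mathcal K_N$ is the minimal face.

Lemma 4 gives $\langle s^k,\xi\rangle=(1+o(1))\langle\hat s(k),\xi\rangle$ for each $\xi\in\mathcal K$. Taking $\xi$ in a basis contained in each face transfers these conclusions to $s^k$. They pass to $-z^k=s^k-x^k$ because $x^k$ is bounded.

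(iii) The curves $\hat x$ and $\hat u$ are bounded and semialgebraic. After decreasing $\omega$ if necessary, their derivatives are $O(t^{-1-\omega})$. Also $\hat v=-\sqrt t\,d+O(t^{1/2-\omega})$ and $\hat p'=d/(4t^{3/2})+O(t^{-3/2-\omega})$. Hence

$$\mu\frac{\mathrm d}{\mathrm dt}g(\hat x)=-\langle s^\circ,\hat x'\rangle-\langle\hat q,\hat u'\rangle-\langle\hat v,\hat p'\rangle=\frac{\|d\|^2}{4t}+O(t^{-1-\omega}).$$

The barrier is decreasing in the order $\preceq$ and logarithmically homogeneous. Theorem 2(ii) and Lemma 4 therefore give

$$\min_{\mathcal X(k^{-1/2})}g=g(x^k)+O(1)=\frac{\|d\|^2}{4\mu}\log k+O(1).\tag{19}$$

The minimum is monotone in $\varepsilon$, so (iii) holds with $\vartheta=\|d\|^2/(2\mu)$. The left side of (19) does not involve $c$ or $\mu$, and (19) holds for every admissible $R$. So $\vartheta$ depends only on $\mathcal A$, $b$ and $g$. ∎

### 5.3 Semidefinite programming

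For $g=-\log\det$, Theorem 3(iii) says that $\max_{x\in\mathcal X(\varepsilon)}\det x\asymp\varepsilon^{\vartheta}$. The exponent can be resolved into one contribution per eigenvalue.

**Theorem 4** *Let $\mathcal K=\mathbb S^r_+$ and $g=-\log\det$, and let Assumption 3 hold.*

*(i) There are a symmetric matrix $\Lambda$, with rational eigenvalues in $[0,\frac12]$, and a matrix $\Sigma\succ0$ such that*
$$k^{\Lambda/2}\,x^k\,k^{\Lambda/2}\ \longrightarrow\ \Sigma.$$
*The matrix $\Lambda$ depends only on $\mathcal A$ and $b$. The eigenvalues of $x^k$ have the orders $k^{-\alpha}$, where $\alpha$ runs through the eigenvalues of $\Lambda$ with multiplicity.*

*(ii) We have $\ker\Lambda=\operatorname{Range}x^\infty$ and $\ker(\Lambda-\frac12I)=\operatorname{Range}d$. The distinct positive eigenvalues of $\Lambda$ are $\alpha_1,\dots,\alpha_N$, so their number is at least the singularity degree.*

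*(iii) We have*
$$\lim_{k\to\infty}\frac{\|z^k\|^2}{2\gamma\mu k}=\vartheta=2\operatorname{tr}\Lambda\ \ge\ \operatorname{rank}d,$$
*with equality if and only if the singularity degree is one.*

*(iv) If the singularity degree is one, then $x^\infty$ solves the reduced barrier problem: it minimizes $\langle c,x\rangle-\mu\log\det(x|_{\ker\Lambda})$ over $\mathcal X$.*

*Proof* (i) For $\xi\ne0$, the function $\xi^\top\hat x(t)\xi$ is positive, bounded and semialgebraic. It therefore has order $t^{-\alpha(\xi)}$ for a rational $\alpha(\xi)\ge0$. By the triangle inequality for the norm defined by $\hat x(t)$, the sets $\{\xi:\alpha(\xi)\ge a\}\cup\{0\}$ are nested subspaces. Write them as orthogonal sums $\bigoplus_{a'\ge a}E_{a'}$, and let $\Lambda$ act as $a$ on $E_a$.

The matrix $t^{\Lambda/2}\hat x(t)t^{\Lambda/2}$ is positive semidefinite, and its diagonal in an eigenbasis of $\Lambda$ is bounded. Being semialgebraic, it converges to some $\Sigma\succeq0$. By construction, $\xi^\top\Sigma\xi>0$ for every eigenvector $\xi$ of $\Lambda$. Lemma 4 gives the same limit for the iterates.

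Both parts of Theorem 2(ii) together give $x^{2k}\preceq Cx^k$. In the limit this becomes $2^{-\Lambda/2}\Sigma\,2^{-\Lambda/2}\preceq C\Sigma$. So $\ker\Sigma$ is invariant under $2^{-\Lambda/2}$. If it were nonzero, it would contain an eigenvector of $\Lambda$, which is impossible. Thus $\Sigma\succ0$ and $C^{-1}k^{-\Lambda}\preceq x^k\preceq Ck^{-\Lambda}$. The minimax principle gives the eigenvalue orders.

Theorem 2(ii) also gives $\max_{x\in\mathcal X(\varepsilon)}\xi^\top x\xi\asymp\varepsilon^{2\alpha(\xi)}$, so $\Lambda$ depends only on $\mathcal A$ and $b$. Since $s^k=\mu(x^k)^{-1}$,

$$k^{-\Lambda/2}s^kk^{-\Lambda/2}\to\mu\Sigma^{-1}.\tag{20}$$

As $s^k/\sqrt k\to-d\ne0$, the largest eigenvalue of $\Lambda$ is $\frac12$.

(ii) By (i), $x^\infty$ is the block of $\Sigma$ on $E_0$, extended by zero. Let $a>0$ be an eigenvalue of $\Lambda$. By (20), the compression of $k^{-a}s^k$ to $\bigoplus_{a'\le a}E_{a'}$ converges to a matrix that is positive definite on $E_a$ and zero elsewhere. Induction identifies these limits with the certificates of Theorem 3(ii). The first one is $-d$.

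(iii) By (i), $g(x^k)=\operatorname{tr}\Lambda\cdot\log k+O(1)$. Comparison with (19) gives $\vartheta=2\operatorname{tr}\Lambda$. By (ii), $2\operatorname{tr}\Lambda\ge\operatorname{rank}d$, with equality exactly when $\Lambda$ has no eigenvalue in $(0,\frac12)$. This means $\ker d=\operatorname{Range}x^\infty$, that is, $-d$ exposes the minimal face. Since $-d$ is a maximal certificate by Theorem 1, this is equivalent to singularity degree one.

(iv) Index the blocks $E_{1/2}$ and $E_0$ by $1$ and $0$. If $E_0=\{0\}$, then $\mathcal X=\{0\}$ and there is nothing to prove. The certificate $h=-d$ has the single nonzero block $\mu(\Sigma^{-1})_{11}$. By (17), $\langle h,\hat x\rangle=\langle h,\hat v\rangle/(2t)$. Multiplying by $\sqrt t$ and passing to the limit gives

$$\operatorname{tr}\big((\Sigma^{-1})_{11}\Sigma_{11}\big)=\frac{\|d\|^2}{2\mu}=\dim E_{1/2}.$$

Now $(\Sigma^{-1})_{11}\succeq\Sigma_{11}^{-1}$, with equality only if $\Sigma_{10}=0$. So $\Sigma_{10}=0$, and $\hat s_{00}\to\mu\Sigma_{00}^{-1}$. Because $\hat q\to0$, this limit is the $00$-block of an element of $c+\operatorname{Range}\mathcal A^*$. That is the optimality condition of the reduced problem at $x^\infty$. ∎

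## 6 Examples

### 6.1 Linear programming

For linear programs the limit is explicit, even when both problems fail Slater's condition. Let $I_P$ and $I_D$ be the sets of coordinates that vanish on all primal feasible points and on all dual feasible slacks, respectively.

**Corollary 1** *Let $\mathcal K=\mathbb R^n_+$ and $g(x)=-\sum_i\log x_i$, and let Assumption 1 hold. Then $d=\lim z^k/\sqrt k$ is positive on $I_D$, negative on $I_P$ and zero elsewhere, and*

$$\|d\|^2=2\gamma\mu\,(|I_P|+|I_D|).$$

*The vector $\mathcal Qd$ minimizes $\|h\|^2/(4\gamma\mu)-\sum_{i\in I_D}\log h_i$ over $\mathcal C_D$. The analogous statement holds for $-\mathcal Pd$, $I_P$ and $\mathcal C_P$.*

*Proof* By linear programming duality, maximal certificates in $\mathcal C_D$ and $\mathcal C_P$ have supports $I_D$ and $I_P$. These are disjoint because the two cones are orthogonal. Theorem 1 gives the sign pattern. For $h\in\operatorname{span}\mathcal C_D$, (17) gives

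$$\frac{\langle h,\hat u\rangle}{2t}=\langle h,\hat s\rangle=\mu\sum_{i\in I_D}\frac{h_i}{\hat x_i}.$$

Multiplying by $\sqrt t$ and passing to the limit, we get $\langle h,\mathcal Qd\rangle=2\mu\sum_{i\in I_D}h_i/d_i$. This is the required optimality condition, and $h=\mathcal Qd$ gives $\|\mathcal Qd\|^2=2\mu|I_D|$. The other part is symmetric. ∎

So the speed of escape counts the implicit equalities. The cases $|I_P|+|I_D|=1$ and $|I_P|+|I_D|=n$ show that the bounds in Theorem 1(ii) and (iii) are attained.

### 6.2 A semidefinite program with many scales

For $r\ge3$, consider the following variant of an example of Sturm [19]:

$$\min\ \operatorname{tr}x\quad\text{s.t.}\quad x_{11}=0,\quad x_{ii}=x_{i-1,r}\ \ (2\le i\le r-1),\quad x_{rr}=1,\quad x\in\mathbb S^r_+.$$

Let $E_{ii}$ denote the diagonal matrix units. The pair $(E_{rr},\,I-E_{rr})$ is a strictly complementary solution. Ordinary DRS therefore converges, although the primal problem has no interior point.

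Take $R$ large. On $\mathcal X(\varepsilon)$, induction with $x_{i-1,r}^2\le x_{i-1,i-1}x_{rr}$ gives $x_{ii}=O(\varepsilon^{2^{1-i}})$ for $i<r$. These orders are attained by choosing $x_{ii}=\varepsilon^{2^{1-i}}/r$, filling in the entries required by the other constraints, and setting the rest to zero. That matrix is positive definite, since the Schur complement of its leading block is $2/r$. Hence $\Lambda=\operatorname{diag}(\frac12,\frac14,\dots,2^{1-r},0)$, and Theorem 4 gives

$$\frac{z^k}{\sqrt k}\ \longrightarrow\ -\sqrt{2\gamma\mu\,(2-2^{2-r})}\;E_{11}.$$

The limit has rank one, but $\|d\|^2>2\gamma\mu$. Its norm shows that a single reduction step is not enough.

## 7 Conclusions

For feasible conic programs without Slater's condition, the barrier DRS iteration diverges like $\sqrt k$ toward maximal facial reduction certificates. When the dual problem is strictly feasible, its primal iterates identify the minimal face. If the barrier gradient is also semialgebraic, the slower growth orders supply the remaining certificates.

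Apart from (8) and Remark 1, our estimates are asymptotic or have constants that depend on the data. Section 6.2 shows that later certificates can emerge very slowly, and we have not tested the iteration numerically. We also leave open whether $\|F(z^k)\|=O(k^{-1/2})$ for every barrier when both problems fail Slater's condition.
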